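# Exact Incremental Conditioning of Lower Probabilities without 2-Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chrisman showed that a lower probability can be conditioned incrementally, in any order and with no growth in the number of Möbius assignments, by maintaining four items of information. His bounds are guaranteed to be exact when the prior is 2-monotone. This paper removes that hypothesis on finite frames and determines what its removal costs. Every lower probability has a *depth*, which is zero in the 2-monotone case and never exceeds the number of negative Möbius assignments. For a consistent rational prior with $n$ states, $k$ focal elements and depth $t$, exact conditional bounds can be computed in time $(2n+k+1)^t$ times a fixed polynomial in the input length. The representation has $k$ assignments, but it retains the states that the evidence excludes. We also obtain the best bound that the original four items permit. Under the Strong Exponential Time Hypothesis the exponent $t$ is optimal up to an additive constant. This holds even for lower envelopes, after arbitrary polynomial preprocessing, and when one only has to tell a value near $0$ from a value of at least $1/2$. Finally, with a single negative assignment, no bounded list of continuous parameters can determine the set of posteriors, even when the evidence leaves four states.

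## 1. Introduction

A lower probability represents the set of distributions that satisfy its bounds, and the natural way to condition it is to condition each of those distributions ([19], [13]). When evidence arrives in pieces, it is not enough to keep the updated bounds, since they do not determine the results of later updates. Their Möbius transform can also be exponentially larger than that of the prior.

Chrisman [4] addressed both difficulties by storing the results of Dempster conditioning and strong conditioning together with two scalars. His main theorem extracts a lower bound from these four items and shows that it is exact for 2-monotone priors. The same hypothesis underlies other closed-form updating results ([21], [14], [2]).

Without 2-monotonicity there are two usual courses. One is to replace the prior by a 2-monotone outer approximation ([15]), which gives up exactness. The other is linear programming ([5], [20]), which is exact but, applied directly to a lower probability, uses one constraint for every event. The theory of cooperative games supplies efficient descriptions of the consistent distributions in special cases, such as bounded treewidth ([11]) and certain 2-monotone functions with small focal elements ([8]). It also shows that questions about these distributions are hard for general sparse set functions ([7], [9]). That hardness does not settle the case of lower envelopes, for which consistency is guaranteed and every unconditional bound can be read off.

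This paper extends Chrisman's theorem to a sequence of bounds, one for each level $\ell\ge0$. Each is valid for every consistent prior and is at least as large as his. The bound at level $\ell$ takes polynomial time for fixed $\ell$ and is exact for all priors of depth at most $\ell$. Depth zero is 2-monotonicity. We then show that neither the running time nor the need for additional storage is an artifact of the method.

The algorithm is assembled from standard tools ([3], [10], [17]). The closest algorithmic idea we know is that of Xu and Liberti [22], who split a binary polynomial according to the signs of its coefficients to obtain a hierarchy of linear programs. To our knowledge, the resulting conditioning theorem and the matching lower bound for lower envelopes are new. Most of the work lies in constructing sparse priors that are hard to condition although all of their unconditional bounds are attained.

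Section 2 fixes terminology, and Section 3 recalls Chrisman's theorem. Section 4 proves the extension. Section 5 finds the best bound available from the four items, and Section 6 works an example. Section 7 proves the lower bounds on time and storage, and Section 8 concludes.

## 2. Lower Probability

Let $\Omega$ be a frame of $n$ states. A *lower probability* is a function $\underline P:2^\Omega\to[0,1]$ with $\underline P(\emptyset)=0$ and $\underline P(\Omega)=1$ that is superadditive on disjoint sets, and whose conjugate $\overline P(A)=1-\underline P(\Omega-A)$ is subadditive on disjoint sets. A distribution $P$ is *consistent* with $\underline P$ if $P(A)\ge\underline P(A)$ for all $A$. We call $\underline P$ consistent if such a $P$ exists, and a *lower envelope* if each of its values is attained by such a $P$. It is *2-monotone* if for all $S,T$

$$\underline P(S)+\underline P(T)\le \underline P(S\cap T)+\underline P(S\cup T).\tag{1}$$

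For $F\neq\emptyset$, let $u_F(S)$ be $1$ if $F\subseteq S$ and $0$ otherwise. The *Möbius assignments* are the coefficients in the unique expansion

$$\underline P=\sum_F m(F)\,u_F .$$

The sets with $m(F)\ne0$ are the *focal elements*, and $k$ denotes their number. Each $u_F$ satisfies (1). In statements about running time, the prior is given as a list of focal elements with rational assignments, and $\lambda\ge n$ is the bit length of the input.

It is convenient to build examples without normalizing them. For a vector $x\in\mathbb R^\Omega$ write $x(S)=\sum_{\omega\in S}x_\omega$, and let $e_\omega$ be a unit vector. The *core* of a set function $v$ consists of the vectors with $x(\Omega)=v(\Omega)$ and $x(S)\ge v(S)$ for all $S$. We call $v$ *attained* if for every $S$ some core vector has $x(S)=v(S)$. Nonnegative combinations of attained functions are attained, as one sees by adding core vectors. If $v$ is attained, nonnegative on singletons and positive on $\Omega$, then $v/v(\Omega)$ is a lower envelope.

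Suppose $B$ is a nonnegative combination of functions $u_F$. An *allocation* of $B$ is a vector $y$ obtained by sending the mass of each $F$ to points of $F$. The *surplus* $y(T)-B(T)$ is the mass sent into $T$ from sets not contained in $T$. It is nonnegative, and it can be made zero on any one prescribed set. Hence $B$ is attained. The following lemma gives an attained function with a negative assignment.

**Lemma 1.** *Let $|N|\ge2$, $a\notin N$ and $N\cup\{a\}\ne\Omega$. Then*

$$G=\sum_{h\in N}u_{\{a,h\}}-u_{N\cup\{a\}}+u_\Omega$$

*is attained.*

**Proof.** Let $B$ be the first sum. Since $G\le B$ and $G(\Omega)=B(\Omega)=|N|$, allocations of $B$ deal with every $S$ on which $G(S)=B(S)$. The remaining sets satisfy $N\cup\{a\}\subseteq S\ne\Omega$, and for them $G(S)=|N|-1$. Choose $\omega\notin S$ and take $x=(|N|-1)e_a+e_\omega$. This vector is in the core, because $G$ vanishes on sets without $a$ and is at most $|N|-1$ on proper subsets of $\Omega$. ∎

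### 2.1. An Example

A server has failed because of its application ($a$), its main board ($b$), or one of three disks ($c_1,c_2,c_3$). An engineer adopts the prior

$$\begin{aligned}m(\{a\})&=0.1, & m(\{a,c_i\})&=0.3\quad(i=1,2,3),\\ m(\{a,c_1,c_2,c_3\})&=-0.3, & m(\Omega)&=0.3.\end{aligned}\tag{2}$$

This is $0.1\,u_{\{a\}}+0.3\,G$ with $N=\{c_1,c_2,c_3\}$, so it is a lower envelope.

## 3. Incremental Conditioning

Call the evidence $E=E_1\cap E_2\cap\cdots$ *possible* if some consistent distribution gives it positive probability. For possible evidence, the quantity we want is

$$\underline P(A|E)=\inf\{P(A|E): P\text{ consistent},\ P(E)>0\}.\tag{3}$$

Chrisman's four items are the scalars $\underline P(E)$ and $\overline P(E)$ and the functions

$$A\mapsto \underline P(A\cap E)/\underline P(E),\qquad A\mapsto\overline P(A\cap E)/\overline P(E),$$

the first function being omitted when $\underline P(E)=0$. Knowing the four items amounts to knowing $\underline P$ and $\overline P$ on the subsets of $E$. They determine

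$$\operatorname{Ch}(A|E)=\frac{\underline P(A\cap E)}{\underline P(A\cap E)+\overline P(E-A)},\tag{4}$$

which is taken to be $1$ when $\overline P(E-A)=0$. His theorem [4, Section 4, Theorem 2] states that $\operatorname{Ch}(A|E)\le\underline P(A|E)$, with equality when $\underline P$ is 2-monotone.

Suppose that the engineer rules out all three disks, so that $E=\{a,b\}$. Formula (4) gives $\{a\}$ the bound $0.1/(0.1+0.3)=0.25$. We shall see that the exact value is $0.7$, and that no valid rule based on the four items can improve on $0.25$.

## 4. Conditioning at Every Depth

The *split representation* consists of $E$ and the $k$ triples

$$(F\cap E,\ F-E,\ m(F)),\qquad F\text{ focal}.$$

On learning $E'$, replace $E$ by $E\cap E'$ and each triple $(I,O,m)$ by $(I\cap E',\,O\cup(I-E'),\,m)$. The number of assignments stays at $k$, and the result does not depend on the order or grouping of the evidence. This is merely a way of recording the prior along with $E$. The question is whether (3) can be extracted from it without examining all $2^n$ events.

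A *test* on a set $S$ is a condition of one of two forms: $F\subseteq S$, where $F$ is a focal element or a singleton, or $\omega\notin S$, where $\omega$ is a state. A *cell of order $\ell$* is a nonempty family consisting of all the sets that pass some list of at most $\ell$ tests. Every cell is an interval $\{S:X\subseteq S\subseteq Y\}$, and there are at most $(2n+k+1)^\ell$ cells of order $\ell$. A cell is *regular* if (1) holds for all $S,T$ in it.

The *depth* of $\underline P$ is the least $\ell$ such that every subset of $\Omega$ lies in a regular cell of order $\ell$.

**Lemma 2.** *The depth is zero if and only if $\underline P$ is 2-monotone. If deleting $t$ Möbius assignments leaves a function satisfying (1), the depth is at most $t$. In particular, the depth is at most the number of negative assignments.*

**Proof.** The only cell of order zero is $2^\Omega$, which gives the first claim. Let $F_1,\dots,F_t$ carry the deleted assignments, and fix a set $S_0$. For each $j$, use the test $F_j\subseteq S$ if $S_0$ passes it. Otherwise use the test $\omega\notin S$ for some $\omega\in F_j-S_0$. The resulting cell contains $S_0$, and every $u_{F_j}$ is constant on it, so it is regular. Deleting all the negative assignments always leaves a function satisfying (1). ∎

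We allow queries somewhat more general than (3). For a likelihood $w:\Omega\to[0,\infty)$ and a function $f$ on $\Omega$, the posterior lower expectation is

$$\underline P(f\,|\,w)=\inf\Big\{\frac{\sum_\omega P_\omega w_\omega f_\omega}{\sum_\omega P_\omega w_\omega}: P\text{ consistent},\ \sum_\omega P_\omega w_\omega>0\Big\}.\tag{5}$$

Successive likelihoods are accumulated by multiplication. Taking $w=1_E$ and $f=1_A$ gives (3).

Two published results will be used.

* **Submodular minimization** ([17]). A minimizer of a rational-valued submodular function on the subsets of a finite set, and hence on an interval, can be found in polynomial time from evaluations of the function.
* **Optimization by separation** ([10, Theorem 6.4.9]). Let $K\subseteq\mathbb R^n$ be defined by rational inequalities, each of bit length at most a given $\varphi$. Suppose an oracle, given $x$, either confirms that $x\in K$ or returns a violated defining inequality. Then a deterministic algorithm minimizes a rational linear function over $K$ exactly. Its number of steps and oracle calls is polynomial in $n$, $\varphi$ and the length of the objective.

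**Theorem 1.** *Let $\underline P$ be a lower probability with rational assignments, let $E$ be possible, and let $\ell\ge0$. From the split representation one can compute, for any $A$, a number $\beta_\ell(A|E)$ such that*

$$\operatorname{Ch}(A|E)\le\beta_\ell(A|E)\le\underline P(A|E).$$

*If the depth of $\underline P$ is at most $\ell$, then*

$$\beta_\ell(A|E)=\underline P(A|E).$$

*The time required is $(2n+k+1)^\ell\,\lambda^{O(1)}$, where the exponent of $\lambda$ is an absolute constant. The algorithm need not be told the depth or the regular cells, and $\underline P(E)=0$ is allowed.*

*For rational $f$ and $w$ such that the set in (5) is nonempty, the same algorithm gives a lower bound on (5), which is exact when the depth is at most $\ell$.*

**Proof.** We first make the problem linear by the substitution of Charnes and Cooper [3]. Let $K$ be the set of $x\in\mathbb R^\Omega$ such that

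$$x\ge0,\qquad \sum_\omega w_\omega x_\omega=1,\tag{6}$$

$$x(S)\ge \underline P(S)\,x(\Omega)\qquad(S\subseteq\Omega).\tag{7}$$

A distribution $P$ admitted in (5) gives the point $P/\sum_\omega P_\omega w_\omega$ of $K$. Conversely, a point $x\in K$ has $x(\Omega)>0$ and arises in this way from $P=x/x(\Omega)$. So $K$ is nonempty, and (5) is the minimum of $\sum_\omega w_\omega f_\omega x_\omega$ over $K$. By (6) this objective is at least $\min f$. Each constraint has bit length polynomial in $\lambda$.

Next we describe a procedure for testing a point $x$. It first checks (6). If (6) holds, it considers

$$h_x(S)=x(S)-x(\Omega)\underline P(S).$$

Since $x(\Omega)>0$, this function is submodular on every regular cell. The procedure runs submodular minimization on each cell of order $\ell$, whether regular or not, and abandons any run that fails or exceeds the time bound for submodular inputs. It evaluates $h_x$ on each set obtained. If some value is negative, it returns the corresponding inequality (7). Otherwise it accepts $x$.

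A returned inequality is always a constraint of $K$ that $x$ violates. If the depth is at most $\ell$, the procedure is also right when it accepts. Indeed, a set with $h_x(S)<0$ lies in a regular cell of order $\ell$, and the run on that cell finds a negative value.

Now run optimization by separation with this procedure as its oracle. Stop if the run fails or exceeds the bound that applies to a correct oracle. Let $K'$ be defined by (6) and the inequalities returned during the run. For the query $(A,E)$, include also the two inequalities (7) with $S=A\cap E$ and $S=\Omega-(E-A)$. Define $\beta_\ell$ as the minimum of the objective over $K'$. This is an explicit linear program of polynomial size, so the total time is as stated. Since $K\subseteq K'$, the number $\beta_\ell$ is a lower bound on (5).

For the query $(A,E)$, every $x\in K'$ satisfies

$$x(A\cap E)\ge\underline P(A\cap E)\,x(\Omega),\qquad x(E-A)\le\overline P(E-A)\,x(\Omega),\qquad x(E)=1 .$$

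If $\overline P(E-A)=0$, these give $x(A\cap E)=1$. Otherwise they give

$$\overline P(E-A)\,x(A\cap E)\ge\underline P(A\cap E)\,\bigl(1-x(A\cap E)\bigr).$$

In both cases $\beta_\ell(A|E)\ge\operatorname{Ch}(A|E)$.

Finally, suppose the depth is at most $\ell$. Then the oracle is correct for $K$, and the run ends with the minimum over $K$. Every answer given during the run is also correct for $K'$: accepted points lie in $K\subseteq K'$, and returned inequalities are among those defining $K'$. The same run is therefore a valid run for $K'$, and the two minima agree. ∎

When the negative focal elements are small, fewer cells are needed. If there are $t$ of them, each with at most $d$ states, the proof of Lemma 2 lists at most $(d+1)^t$ regular cells that cover $2^\Omega$. Using only these gives exact conditioning in time $(d+1)^t\lambda^{O(1)}$.

## 5. The Best Bound from Four Items

Let $E\ne\Omega$, and let $\rho:\Omega\to E\cup\{*\}$ fix $E$ and send every other state to a new state $*$. The *merged prior* is the lower probability

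$$\underline P^E(S)=\underline P(\rho^{-1}S),\qquad S\subseteq E\cup\{*\}.$$

For $A\subseteq E$ we have $\underline P^E(A)=\underline P(A)$ and $\underline P^E(A\cup\{*\})=1-\overline P(E-A)$. Thus the merged prior and the four items determine one another. Since $F\subseteq\rho^{-1}S$ exactly when $\rho F\subseteq S$, its Möbius transform is

$$m^E(H)=\sum_{F:\ \rho F=H}m(F).\tag{8}$$

In other words, the four items are what remains of the split representation when each $F-E$ is recorded only as empty or nonempty.

**Theorem 2.** *Let $E\neq\Omega$ be possible. For every $A\subseteq E$,*

$$\operatorname{Ch}(A|E)\le\underline P^E(A|E)\le\underline P(A|E).$$

*The middle term is the largest valid bound that depends only on the four items. More precisely, some lower probability on $\Omega$ has the same four items and has conditional bounds exactly $\underline P^E(\cdot|E)$. It is a lower envelope if $\underline P$ is.*

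*If $\underline P$ is rational with $t$ negative assignments, the middle term can be computed from $m^E$ in time $(2|E|+k+3)^t\lambda^{O(1)}$.*

**Proof.** The image under $\rho$ of a distribution consistent with $\underline P$ is consistent with $\underline P^E$ and is unchanged on $E$. So $E$ is possible for $\underline P^E$, and the second inequality holds. Formula (4) has the same value for both priors, so Chrisman's inequality for $\underline P^E$ gives the first.

Choose $\omega_0\notin E$, and let $\iota:E\cup\{*\}\to\Omega$ fix $E$ and send $*$ to $\omega_0$. Put $\underline P'(S)=\underline P^E(\iota^{-1}S)$. Since $\rho\iota$ is the identity, $\underline P'$ has merged prior $\underline P^E$. Since $\underline P'(E\cup\{\omega_0\})=1$, its consistent distributions are exactly the images under $\iota$ of those of $\underline P^E$. Hence $\underline P'(A|E)=\underline P^E(A|E)$. Taking images under $\rho$ and $\iota$ also shows that $\underline P'$ is a lower envelope when $\underline P$ is.

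By (8), the merged prior has at most $k$ focal elements and at most $t$ negative assignments. Apply Lemma 2 and Theorem 1 on its frame of $|E|+1$ states. ∎

## 6. Example

Return to the prior (2), which has one negative assignment. Suppose the engineer learns $E_1=\{a,b,c_1,c_2\}$ and $E_2=\{a,b,c_3\}$, in either order. Then $E=\{a,b\}$. With $N=\{c_1,c_2,c_3\}$, the six triples are

$$(\{a\},\emptyset,0.1),\quad(\{a\},\{c_i\},0.3)\ \ (i=1,2,3),\quad(\{a\},N,-0.3),\quad(\{a,b\},N,0.3).$$

Theorem 1 is exact at level one, and four constraints suffice to certify the answer. Adding the three inequalities $P(\{a,c_i,c_j\})\ge0.7$, for $i<j$, gives $P(a)\ge0.1+2P(b)$. The inequality for $\{a\}\cup N$ gives $P(b)\le0.3$. Therefore

$$P(\{a\}|E)\ge\frac{0.1+2P(b)}{0.1+3P(b)}\ge0.7 .$$

The consistent distribution with $P(a)=0.7$ and $P(b)=0.3$ attains this value.

Merging, on the other hand, leaves the assignments $0.1$, $0.6$ and $0.3$ on $\{a\}$, $\{a,*\}$ and $\{a,b,*\}$. These are nonnegative, so the merged prior is 2-monotone and its exact bound is $0.25$. By Theorem 2, the four items permit nothing better.

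The first inequality of Theorem 2 can be strict as well. On $\Omega=\{1,\dots,5\}$, take the lower envelope of the distributions

$$(s,\ s,\ \tfrac13-s,\ s,\ \tfrac23-2s),\qquad 0\le s\le\tfrac13 .$$

The events $\{1,3\}$, $\{2,3\}$ and $\{3,4\}$ have lower and upper probability $1/3$, so no other distribution is consistent. Let $E=\{1,2,3,4\}$ and $A=\{1,2,3\}$. Formula (4) gives $1/2$. Merging a single state loses nothing, so Theorem 2 gives the exact value $2/3$ from the same four items.

## 7. Complexity

Compared with the 2-monotone case, Theorem 1 has two costs: an exponent that grows with the depth, and the storage of excluded states. We consider these in turn.

### 7.1. Time

We construct a single prior for which the evidence can spell out any formula on a given set of variables. The grouping of variables follows the usual method for satisfiability lower bounds (e.g., [16]), and the use of one selector for every possible clause comes from knowledge compilation ([18]). The difficulty particular to our setting is that the prior must be a lower envelope with few negative assignments.

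Fix positive integers $s,g,q$ and a rational $0<\delta<1/2$. Take $sg$ Boolean variables, divided into $s$ groups of size $g$. Let $\mathcal C$ be the set of all clauses with at most $q$ literals on distinct variables, including the empty clause, and let $\mu=|\mathcal C|$. A *formula* is a subset of $\mathcal C$.

For $1\le j\le s$, let $U_j$ be the set of the $2^g$ truth assignments to group $j$. Introduce further states $a,b,c,r$ and a set $Z=\{z_C:C\in\mathcal C\}$ of selectors. Put

$$U_0=\{c\},\qquad H=\{r\}\cup U_0\cup\dots\cup U_s,\qquad\Omega=H\cup Z\cup\{a,b\}.$$

Let $J(C)$ be the set of groups in which the clause $C$ has a variable. For $\alpha_j\in U_j$, let $C(\alpha_j)$ be $1$ if $\alpha_j$ makes a literal of $C$ true, and $0$ otherwise. For each pattern $\pi\in\{0,1\}^{J(C)}$, define $F_{C,\pi}$ to be

$$\{r\}\cup\bigcup_{j\in J(C)}\{\alpha_j\in U_j:C(\alpha_j)\ne\pi_j\},$$

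with $z_C$ added when $\pi$ has no nonzero entry. Let $L$ be the number of pairs $(C,\pi)$, so that $\mu\le L\le2^q\mu$. Let $\gamma(S)$ count the pairs with $F_{C,\pi}\subseteq S$. Let $\nu(S)$ count the indices $0\le j\le s$ with $U_j\cup\{r,a\}\subseteq S$.

Suppose that $r,a\in S$ and $\nu(S)=0$. Then $c\notin S$, and we can choose $\alpha_j\in U_j-S$ for each $j\geq1$. Together these form a truth assignment $\alpha$. The inclusion $F_{C,\pi}\subseteq S$ forces $\pi_j=C(\alpha_j)$ for all $j\in J(C)$, so each clause contributes at most one pair. Consequently

$$\gamma(S)\le\mu,\quad\text{and equality implies } z_C\in S\text{ for every }C\text{ false under }\alpha.\tag{9}$$

Set $M=L(s+1)$ and define

$$B=\sum_{C,\pi}u_{F_{C,\pi}}+M\sum_{h\in H}u_{\{a,h\}},$$

$$v_0=B-L\sum_{j=0}^s u_{U_j\cup\{r,a\}}+(\mu+Ls)\,u_\Omega .$$

Thus $v_0(S)=B(S)-L\nu(S)$ for $S\ne\Omega$. Also $v_0(\Omega)=M|H|+\mu=B(\Omega)-\kappa$, where $\kappa=L-\mu$ satisfies $0\le\kappa\le L\le M$.

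The vector $p=M1_H+\mu e_r$ has total $v_0(\Omega)$. Writing $[\,\cdot\,]$ for an indicator, its slack on a set $S\ne\Omega$ is the integer

$$\sigma(S)=p(S)-v_0(S)=[r\in S]\,(\mu-\gamma(S))+L\nu(S)+[a\notin S]\,M|S\cap H|.\tag{10}$$

If $r\notin S$, this is nonnegative. If $r\in S$ and either $a\notin S$ or $\nu(S)\ge1$, it is at least $\mu\ge1$, because $\gamma(S)\le L$. In the remaining case it is nonnegative by (9). So $p$ is in the core of $v_0$.

**Lemma 3.** *The function $v_0$ is attained.*

**Proof.** Fix $S\ne\Omega$. In each case below we give a vector $x$ with total $B(\Omega)-\kappa$ and $x(S)=v_0(S)$, and check that $x(T)\ge B(T)-L\nu(T)$ for every $T\ne\Omega$. All the allocations $y$ of $B$ that we use send the mass of $F_{C,\pi}$ outside $S$ whenever $F_{C,\pi}\not\subseteq S$. The masses of the pairs $\{a,h\}$ will be placed so that $y(S)=B(S)$.

*Case 1: $a\notin S$.* Send the mass of every pair to $a$, and put $x=y-\kappa e_a$. Only sets $T$ containing $a$ need checking. If $H\not\subseteq T$, some pair gives $T$ a surplus of $M\ge\kappa$. If $H\subseteq T$, then $L\nu(T)\ge\kappa$.

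*Case 2: $a\in S$ and $r\notin S$.* By (10), $\sigma(S)=0$. Take $x=p$.

In the other two cases $a,r\in S$. Send the mass of $\{a,h\}$ to $a$ if $h\in S$, and to $h$ otherwise.

*Case 3: $\nu(S)=0$.* Then $c\notin S$. Put $x=y-\kappa e_c$, and consider a set $T$ containing $c$. If $a\notin T$, the pair $\{a,c\}$ gives a surplus of $M$. If $a\in T$ and $r\notin T$, the pair $\{a,r\}$ does so. Otherwise $T\supseteq U_0\cup\{r,a\}$, and $L\nu(T)\ge\kappa$.

*Case 4: $\nu(S)\ge1$.* Choose $\omega\notin S$ and put

$$x=y-L\nu(S)\,e_a+(L\nu(S)-\kappa)\,e_\omega .$$

The last coefficient is nonnegative, so only sets $T$ containing $a$ need checking. If $T\supseteq S\cap H$, then $\nu(T)\ge\nu(S)$, which suffices. Otherwise some $h\in S\cap H$ lies outside $T$, and the pair $\{a,h\}$ gives a surplus of $M\ge L\nu(S)$. ∎

Now define

$$v=v_0+\mu\,u_{\{c\}\cup Z}+\delta\,u_{\{a\}},\qquad\underline P=v/v(\Omega).$$

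By Lemma 3, $\underline P$ is a lower envelope. It has exactly $s+1$ negative assignments. For a formula $\phi\subseteq\mathcal C$, put

$$A_\phi=\{a\}\cup\{z_C:C\notin\phi\},\qquad E_\phi=A_\phi\cup\{b\}.$$

Adding a clause to $\phi$ corresponds to one more item of evidence, which excludes that clause's selector. Since $a\in E_\phi$, we always have $\underline P(E_\phi)>0$.

**Lemma 4.** *If $\phi$ is satisfiable, then $\underline P(A_\phi|E_\phi)\ge1/2$. Otherwise $\underline P(A_\phi|E_\phi)<\delta$.*

**Proof.** Suppose $\alpha=(\alpha_1,\dots,\alpha_s)$ satisfies $\phi$. Let $R=\{c,\alpha_1,\dots,\alpha_s\}$, and put

$$S=(H-R)\cup\{a\}\cup\{z_C:C\text{ false under }\alpha\},\qquad T=R\cup\{a\}\cup Z .$$

For each clause $C$, the pattern $\pi_j=C(\alpha_j)$ has $F_{C,\pi}\subseteq S$. Also $\nu(S)=0$, so $\gamma(S)=\mu$ by (9). Hence (10) gives $\sigma(S)=\sigma(T)=0$. Each state of $H$ lies in exactly one of $S$ and $T$, and only $T$ contains $\{c\}\cup Z$. It follows that

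$$v(S)+v(T)=v_0(\Omega)+\mu+2\delta=v(\Omega)+\delta .$$

We have $S\cup T=\Omega-\{b\}$. We also have $S\cap T\subseteq A_\phi$, because no clause of $\phi$ is false under $\alpha$. So every core vector $x$ of $v$ satisfies

$$v(\Omega)-x_b+x(A_\phi)\ge x(S)+x(T)\ge v(\Omega)+\delta .$$

Thus $x(A_\phi)\ge x_b$, which proves the first claim.

Suppose instead that $\phi$ is unsatisfiable. The vector

$$y=\sum_{C\in\phi}e_{z_C}+(\mu-|\phi|)\,e_c$$

is an allocation of $\mu\,u_{\{c\}\cup Z}$. Put $x=p+e_b-e_r+y+\delta e_a$, which has total $v(\Omega)$. For $S\ne\Omega$,

$$x(S)-v(S)=\sigma(S)+[b\in S]-[r\in S]+\bigl(y(S)-\mu\,u_{\{c\}\cup Z}(S)\bigr).$$

The last term is nonnegative, so the right side could be negative only if $r\in S$ and $\sigma(S)=0$. In that event the discussion of (10) shows that $a\in S$, $\nu(S)=0$ and $\gamma(S)=\mu$. The truth assignment in (9) falsifies some $C\in\phi$, so $z_C\in S$. Since $c\notin S$, the last term is then at least $1$, and the right side is nonnegative after all.

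Hence $x$ is in the core. It has $x(A_\phi)=\delta$ and $x_b=1$, so the conditional lower probability is at most $\delta/(1+\delta)$. ∎

By a *scheme* we mean any deterministic random-access algorithm that preprocesses a prior into a stored state, updates that state on receiving evidence, and answers queries. Nothing is assumed about the form of the state. The scheme *separates* on a class of priors if it distinguishes $\underline P(A|E)<\delta$ from $\underline P(A|E)\ge1/2$ whenever $\underline P(E)>0$. Every exact scheme separates. So does every scheme that returns valid lower bounds with error at most $1/2-\delta$.

The Exponential Time Hypothesis (ETH) asserts that, for some $\eta>0$, 3-SAT on $V$ variables cannot be solved in time $O(2^{\eta V})$. The strong form (SETH) asserts that there is no $\eta>0$ for which $q$-SAT can be solved in time $O(2^{(1-\eta)V})$ for every $q$ ([12]).

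**Theorem 3.** *Fix a rational $0<\delta<1/2$.*

*(a) Let $t\ge3$ and $0<\varepsilon<1$. Unless SETH fails, no scheme separates on lower envelopes with $t$ negative assignments using polynomial preprocessing time and time $(n+k)^{t-1-\varepsilon}$ per update and query. This remains true if the latter time is multiplied by a polynomial in the largest bit length of an assignment.*

*(b) Under ETH, if separation on lower envelopes with $t$ negative assignments is possible in total time $O(\lambda^{\theta(t)})$, where $\theta(t)\geq 1$, then $\theta(t)$ grows at least linearly in $t$.*

*(c) With no limit on $t$, separation is NP-hard on lower envelopes whose negative focal elements have at most four states. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no scheme separates on this class with a state of polynomial size and polynomial-time updates and queries, even with unlimited preprocessing.*

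**Proof.** For (a) and (b), take $s=t-1$. With $s$ and $q$ fixed, $\mu$ and $L$ are polynomial in $g$. The prior therefore has $n,k=O(2^g)$, and its assignments have $O(g)$ bits. It can be written down in time $O(2^{3g})$.

(a) We absorb the preprocessing by a device of Abboud and Vassilevska Williams [1]. Building and preprocessing the prior takes time $O(2^{dg})$, for a constant $d\ge s$ that does not depend on $q$. Given a $q$-SAT instance on $V$ variables, set $g=\lfloor V/(2d)\rfloor$ and preprocess the prior for the first $sg$ variables.

Each truth assignment to the other $V-sg$ variables reduces the instance to a formula $\phi\subseteq\mathcal C$. Update with $E_\phi$, query $A_\phi$, and restore the state from a log of the memory changes. By Lemma 4, this decides whether $\phi$ is satisfiable. Since $s-\varepsilon\ge1$, the cost of writing down the two sets is within the time allowed for the query, up to a factor polynomial in $V$. The total time is

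$$O(2^{V/2})+2^{V-sg}\,2^{(s-\varepsilon)g}\,V^{O(1)}=2^{(1-\varepsilon/(2d))V}\,V^{O(1)} .$$

The saving in the exponent does not depend on $q$, which contradicts SETH.

(b) Take $q=3$ and $g=\lceil V/s\rceil$, adding unused variables if necessary. A single query decides 3-SAT in time $O(2^{3\theta(t)V/(t-1)})$. Under ETH, the ratio $\theta(t)/(t-1)$ is therefore bounded away from zero.

(c) Take $q=3$, $g=1$ and $s=V$. The prior can be built in polynomial time, and its negative focal elements have three or four states. Lemma 4 gives NP-hardness. The prior depends only on $V$, so its preprocessed state can be supplied as advice for all instances on $V$ variables. A scheme of the stated kind would thus place 3-SAT in P/poly. ∎

For fixed $t$, Theorem 1 answers queries on priors with $t$ negative assignments in time $(n+k)^{t+O(1)}$, up to a polynomial in the bit length of the assignments. Under SETH, part (a) shows that this exponent is optimal up to an additive constant.

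### 7.2. Storage

The merged prior has fewer than $2^{|E|+1}$ assignments, however large $\Omega$ may be. One might hope that at small depth the set of posteriors also has a summary whose size is bounded in terms of $|E|$. This fails already with one negative assignment. The encoding of a polytope by three partitions in the next proof follows the idea of De Loera and Onn [6]. What we add is its realization inside a lower envelope of depth at most one.

**Theorem 4.** *Let $Q\subseteq[0,1]^r$ be a nonempty polytope defined by inequalities with integer coefficients and real right-hand sides. There is a lower envelope with exactly one negative assignment, carried by a set of four states, and there is evidence $E=\{a,b,\omega_1,\dots,\omega_r\}$ with $\underline P(\{a\})>0$, such that the following holds. As $P$ ranges over the posteriors given $E$ that maximize $P(b)/P(a)$, the vector*

$$\bigl(P(\omega_1)/P(a),\dots,P(\omega_r)/P(a)\bigr)$$

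*ranges over exactly $Q$.*

**Proof.** Introduce slack variables with sufficiently large integer coefficients. Then $Q$ is the projection on the first $r$ coordinates of

$$Q'=\{y\in[0,1]^d:Wy=\xi\},$$

where $W$ is an integer matrix with no zero row. Choose an integer $h\ge2$ that exceeds every column sum $\sum_i|W_{ij}|$. Let $\Gamma$ consist of states $j_l$ and $j'_l$, for $1\le j\le d$ and $l$ taken modulo $h$. Put $D=dh$. The *lift* of $y\in Q'$ is the vector on $\Gamma$ that equals $y_j$ at each $j_l$ and $1-y_j$ at each $j'_l$.

We define three partitions of $\Gamma$, with masses on their blocks.

1. The first has the blocks $\{j_l,j'_l\}$, each of mass $1$.
2. The second has the blocks $\{j'_l,j_{l+1}\}$, each of mass $1$.
3. The third has a block for each row $i$ of $W$. It contains $W_{ij}$ unprimed copies of $j$ when $W_{ij}>0$, and $|W_{ij}|$ primed copies when $W_{ij}<0$, with different rows using different copies. Its mass is $\xi_i+\sum_j\max(-W_{ij},0)$. The unused states form a last block, whose mass brings the total to $D$.

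A lift gives every block its prescribed mass, so all the masses are nonnegative. Conversely, a nonnegative vector giving every block its mass is a lift: the first two partitions force the pattern $y_j,1-y_j$, and the third forces $Wy=\xi$.

Let $B_1,B_2,B_3$ be the set functions on $\Gamma$ that have these masses as their Möbius assignments. Each has total $D$. The lifts are therefore exactly the vectors of total $D$ that dominate all three functions.

Let $N=\{c_1,c_2,c_3\}$ and $\Omega=\Gamma\cup N\cup\{a,b\}$. With $G$ as in Lemma 1, put

$$v(S)=\sum_{i=1}^3u_{N-\{c_i\}}(S)\,B_i(S\cap\Gamma)+2D\,G(S)+u_{\{a\}}(S).$$

The first sum has nonnegative Möbius assignments, so $v$ is attained. Its only negative assignment is on $N\cup\{a\}$, and $v(\Omega)=9D+1$. Since $v(\{a\})=1$ and $v(\Omega-\{b\})=7D+1$, every core vector has $x_a\ge1$ and $x_b\le2D$.

Suppose both of these are equalities. The constraint for $\{a,c_i\}$ gives $x_{c_i}\ge2D$. The constraint for $\Omega-\{b,c_i\}$, on which $v$ equals $5D+1$, gives $x_{c_i}\le2D$. Hence $x_{c_i}=2D$ for each $i$, and $x(\Gamma)=D$. For $T\subseteq\Gamma$, the constraint for $T\cup(N-\{c_i\})\cup\{a\}$ now reads $x(T)\ge B_i(T)$. So the restriction of $x$ to $\Gamma$ is a lift.

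Conversely, extend any lift by $x_a=1$ and $x_b=x_{c_i}=2D$. The total is $9D+1$. Let $S\ne\Omega$ and $T=S\cap\Gamma$. The last term of $v(S)$ is matched by $x_a$, and the other two terms are bounded as follows.

* If $|S\cap N|\le1$, they sum to at most $2D|S\cap N|$.
* If $|S\cap N|=2$, they sum to at most $x(T)+4D$.
* If $N\subseteq S$, the first is at most $x(T)+2D$ and the second is at most $4D$.

In every case $x(S)\ge v(S)$, so $x$ is in the core.

It follows that the largest value of $x_b/x_a$ is $2D$, and that it is reached precisely by the extended lifts. Take $\omega_j=j_1$ for $j\le r$. Neither normalization nor conditioning on $E$ changes the ratios in the statement. ∎

Take $r=2$, so that $|E|=4$. For any $s\geq1$, consider the polygons in $[0,1]^2$ defined by

$$y_2\ge2\tau_iy_1-\tau_i^2+\zeta_i,\qquad\tau_i=\frac{i}{s+1},\quad i=1,\dots,s.$$

At $\zeta=0$ the boundary lines are tangent to a parabola at distinct interior points of the square. For all $\zeta$ in a small open neighborhood of $0$ in $\mathbb R^s$, each line therefore supplies an edge, and different $\zeta$ give different polygons. After denominators are cleared, the construction of Theorem 4 uses a fixed frame, and its assignments depend continuously on $\zeta$.

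Suppose a list of real numbers depends continuously on the prior and determines the set of posteriors given $E$. It is then a continuous injective function of $\zeta$, so by invariance of domain it has at least $s$ entries. Since $s$ is arbitrary, no bound in terms of $|E|$ and the depth is possible. This conclusion concerns the whole set of posteriors, or equivalently all posterior lower expectations. For queries about events alone, a table indexed by pairs of subsets of $E$ always suffices.

## 8. Conclusion

Exact, order-independent conditioning with a fixed number of Möbius assignments does not require 2-monotonicity. On a finite frame it can be carried out in polynomial time at every fixed depth, and in particular for every consistent rational prior with a bounded number of negative assignments. When only Chrisman's four items are kept, the same algorithm applied to the merged prior gives the best bound they permit, which can be strictly larger than the closed formula.

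The results of Section 7 limit what any other representation can achieve. Under SETH, each further negative assignment adds one to the exponent of the running time, up to an additive constant, even for lower envelopes. A single negative assignment already rules out a bounded continuous summary of the set of posteriors.

Two questions remain open. We have not determined the additive constant in the exponent. We have also not identified the priors, beyond the 2-monotone ones, for which the bound of Theorem 2 is exact for all evidence.
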